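# A DYNAMIC KIEFER–WOLFOWITZ PROCEDURE WITH NEARLY MINIMAX REGRET FOR QUASAR-CONCAVE SURFACES

Claude

*Autonomous unpublished manuscript*

> We consider maximizing a response surface on $R^m$ that may change after every observation. Only its maximizer is modelled: this equals $f(s_t)$, where $s_t$ is an observed covariate and $f$ lies in a known class. The surfaces are Lipschitz and $\gamma$-quasar-concave with $\gamma$ known, a condition weaker than concavity, and the observations satisfy a second moment bound. If $f$ is a bounded linear function of $k$ bounded covariates, the minimax regret over $n$ observations is $\gamma^{-1}m^{3/2}(kn)^{1/2}$ up to powers of $\log n$. The lower bound requires $n$ to exceed a polynomial in $m$, $k$ and $\gamma^{-1}$, and uses surfaces that depend on the past. We also find the minimax exponents for Hölder and Hilbert classes. For bounded $k$, an explicit matrix recursion attains the optimal order in probability. Under a directional condition in place of quasar-concavity, the tracking error tends to 0 in Cesàro mean almost surely.

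*Key words and phrases.* Stochastic approximation, Kiefer–Wolfowitz procedure, changing maximum, covariates, star-concavity, minimax regret.

**1. Introduction.** Suppose the expected yield of a process on its $t$th run is $M_t(X)$, where $X$ is a vector of $m$ settings. Operating conditions vary, so each surface $M_t$ can be observed once, at one point, with error. We would like to run the process near the maximizer $\theta_t$ of $M_t$.

Ruppert (1979) treated the corresponding problem for a root. He assumed that $\theta_t=f(s_t)$, with $s_t$ an arbitrary observed covariate and $f$ in a class represented in an inner product space. Apart from sign and size conditions, the regression functions were left free. He proved almost sure Cesàro convergence, and suggested that the methods of Kiefer and Wolfowitz (1952) and Blum (1954) should have extensions with a similar property.

We obtain that property in Theorem 3.7. Our main question, however, is how much yield must be lost. The loss is measured by the regret $\sum_{t\le n}[M_t(\theta_t)-M_t(X_t)]$. We assume that the $M_t$ are Lipschitz, that the observations obey a second moment bound, and that for a known $\gamma\in(0,1]$

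$$\langle\nabla M_t(x),\theta_t-x\rangle\ \ge\ \gamma\,[M_t(\theta_t)-M_t(x)].$$

This is a quantitative form of the classical requirement that yield increase as one moves straight toward the maximizer. It concerns only rays from $\theta_t$. Up to powers of $\log n$, and for $n$ large enough, Theorems 3.6 and 5.3 give the following.

| Class of $f$ (see 2.6) | Minimax regret |
|---|---|
| linear in $k$ covariates | $\gamma^{-1}m^{3/2}(kn)^{1/2}$ |
| Hölder of order $\alpha\in(0,1]$ on $[0,1]$, with $m,\gamma$ fixed | $n^{(\alpha+1)/(2\alpha+1)}$ |
| unit ball of a Hilbert space, with $m,\gamma$ fixed | $n^{3/4}$ |

All three upper bounds follow from Theorem 3.4, an inequality for an arbitrary finite class that makes no assumption about shape.

The closest earlier work concerns concave surfaces without covariates. There the usual analysis of finite differences gives regret $n^{3/4}$ (Flaxman, Kalai and McMahan (2005)). Order $n^{1/2}$ with polynomial dependence on $m$ was reached by Agarwal et al. (2013) for a fixed surface, and by Bubeck and Eldan (2016) and Bubeck, Eldan and Lee (2021) for changing ones. Lattimore and György (2023) obtained $m^{3/2}n^{1/2}$ for a fixed surface. For adversarial concave surfaces that order is now known to be optimal up to logarithms; see Section 2.3 of arXiv:2612.49284. We claim no priority for this special case. Our results show that concavity can be weakened to star-concavity about the maximizer ($\gamma=1$) without changing this order, and they determine the price of $\gamma$ and of the covariates.

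The displayed condition was studied with gradient observations by Hardt, Ma and Recht (2018) and by Hinder, Sidford and Sohoni (2020), whose terminology we use. Lee and Valiant (2016) optimized star-convex functions from essentially exact function values. With noisy values we know of no earlier regret bound of order $n^{1/2}$ and polynomial in $m$, even for one fixed star-concave surface. Among papers with covariates, Krishnamurthy et al. (2020) allow general Lipschitz surfaces, with worst case exponents that deteriorate with $m$. Akhavan et al. (2024) require the whole surface to vary regularly with the covariate. Eldowa and Gaillard (2026) use two evaluations per run.

Our method is as follows. Given weights on candidate maximizers, we choose $X$ at random and couple it with the candidate so that the conditional mean of the candidate is essentially $X$. Each candidate is scored by extrapolating the tangent plane at $X$. The slope terms cancel on averaging over candidates, whatever the surface. The shape condition is therefore needed only for the correct candidate. Optimistic kernel scores come from Bubeck, Eldan and Lee, quadratic scores under normal sampling from Lattimore and György, and normal smoothing of star-convex functions from Lee and Valiant. Other borrowed devices are credited where they occur.

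**2. Notation and assumptions.**

2.1 NOTATION. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $R^m$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the usual order on symmetric matrices. The horizon is $n\ge3$, and $\ell=\log n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Statements about gradients of Lipschitz functions hold almost everywhere. Formula (1) of item 2.4 is cited elsewhere as (2.4.1).

2.2 ASSUMPTION. Let $\mathcal F_t$ be increasing $\sigma$-algebras, and write $E_t$ for expectation given $\mathcal F_t$. The covariate $s_t\in S$ and the 1-Lipschitz function $M_t:R^m\to R$ are $\mathcal F_t$-measurable. The experimenter chooses $X_t$ from $s_t$, the earlier observations, and a randomization independent of $\mathcal F_t$. Given $\mathcal F_t$ and this randomization, the observation $Y_t$ has mean $M_t(X_t)$ and second moment at most $1+|X_t|^2$. The randomization and $Y_t$ are $\mathcal F_{t+1}$-measurable.

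2.3 ASSUMPTION. Fix $\gamma\in(0,1]$. For a Lipschitz function $M$ and a point $e$, define the *defect*

$$\Delta(M,e)=\operatorname*{ess\,sup}_{|x|\le5}\ \big[M(e)-M(x)-\gamma^{-1}\langle\nabla M(x),e-x\rangle\big]^+ .$$

Call $M$ *$\gamma$-quasar-concave about* $\theta$ if $\theta$ maximizes $M$ and $\Delta(M,\theta)=0$. Let $T$ be a class of maps from $S$ to $\mathbb B$. We assume that, for some $f\in T$, every $M_t$ is $\gamma$-quasar-concave about $\theta_t=f(s_t)$.

2.4 REMARK. Let $\mathcal R_n(T)$ be the infimum, over procedures that know $T$, $n$ and $\gamma$, of the largest expected regret allowed by Assumptions 2.2 and 2.3.

If $\theta$ maximizes a 1-Lipschitz function $M$, then $\Delta(M,e)\le\Delta(M,\theta)+|e-\theta|/\gamma$. Hence

$$M(\theta)-M(e)+2\Delta(M,e)\le2\Delta(M,\theta)+3|e-\theta|/\gamma. \tag{1}$$

2.5 EXAMPLE. If $M$ is concave and $\gamma=1$, then $\Delta(M,e)=0$ for every $e$. The surface $M(\theta+z)=-|z|\phi(z/|z|)$ is 1-quasar-concave for every positive Lipschitz $\phi$ on the sphere, and it may have any number of ridges. A twice continuously differentiable surface with nonsingular Hessian at $\theta$, and with $\langle\nabla M(x),\theta-x\rangle>0$ for $x\ne\theta$, is $\gamma$-quasar-concave for some $\gamma$.

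2.6 EXAMPLE. We use three classes modelled on Ruppert's. Let $S$ be the unit ball of a real Hilbert space $\mathcal H$, and consider

$$f_\beta(s)=(\langle\beta^{(1)},s\rangle,\dots,\langle\beta^{(m)},s\rangle),\qquad \|\beta\|^2=\textstyle\sum_i\|\beta^{(i)}\|^2\le1 .$$

Call this class $T_k$ if $\mathcal H=R^k$, and $T_\infty$ if $\mathcal H$ is infinite dimensional. The problem without covariates is $T_1$ with $s_t\equiv1$. For $0<\alpha\le1$, let $T^\alpha$ consist of all $f:[0,1]\to\mathbb B$ with $|f(s)-f(s')|\le|s-s'|^\alpha$.

**3. General results.** We first show how one observation can score many candidates.

Let $b\ge m$ and $r=(4b\ell)^{-1/2}$. Let $|\mu|\le1$, and let $\Sigma\preceq6I$ be positive definite. With $Z$ standard normal in $R^m$, put

$$X=\mu+r\Sigma^{1/2}Z .$$

For $e\in R^m$ write $v=\Sigma^{-1/2}(e-\mu)$ and $\zeta=\langle Z,v\rangle$, and define

$$H(e)=r\zeta+\gamma^{-1}\big[(r^{-1}+r)\zeta+\zeta^2-|v|^2-(1+r\zeta)(|Z|^2-m)\big].$$

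Note that $H$ is a quadratic polynomial in $e$.

3.1 LEMMA. *Let $M$ be 1-Lipschitz, $E(Y|Z)=M(X)$, and $E(Y^2|Z)\le1+|X|^2$.*

(i) *If $|e|\le2$ and $|v|^2\le b$, then*

$$EY(1+H(e))\ge M(e)-2\Delta(M,e)-\frac{C}{\gamma n},\qquad EY^2(1+|H(e)|)^2\le C\gamma^{-2}b^2\ell .$$

(ii) *Let $q$ be a probability measure with mean $\mu$ and covariance $\Sigma-\varepsilon^2I$, where $0<\varepsilon\le1/n$. Put $\bar H=\int H\,dq$. Then*

$$|EY\bar H|\le(\gamma n)^{-1},\qquad EY^2\bar H^2\le C\gamma^{-2}m .$$

PROOF. Let $\kappa=1+r\zeta$, $G(Z)=M(X)$ and $\xi(Z)=\kappa\,(v/r-Z)$. Then

$$\langle\nabla G,\xi\rangle=\kappa\langle\nabla M(X),e-X\rangle,\qquad \operatorname{div}\xi=|v|^2-r\zeta-m\kappa .$$

The bracket in the definition of $H$ is $\langle Z,\xi\rangle-\operatorname{div}\xi$. Integration by parts against the normal density therefore gives, for every $e$,

$$EY(1+H(e))=E\,\kappa\big[M(X)+\gamma^{-1}\langle\nabla M(X),e-X\rangle\big]. \tag{1}$$

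Since $r^2m\le1$, each moment of $|X|$ is bounded by an absolute constant.

(i) Let $\Xi$ be the bracket in (1) minus $M(e)$. Always $|\Xi|\le2|e-X|/\gamma$, and $\Xi\ge-\Delta(M,e)$ when $|X|\le5$. Let $F=\{\kappa<0\}\cup\{|X|>5\}$. The variance of $r\zeta$ is at most $(4\ell)^{-1}$, and $|X|>5$ forces $|Z|>m^{1/2}+2\ell^{1/2}$. Normal tail bounds give $P(F)\le2n^{-2}$. Thus

$$E\kappa\Xi\ge-\Delta(M,e)E|\kappa|-(E\kappa^2\Xi^2)^{1/2}P(F)^{1/2}\ge-2\Delta(M,e)-C/(\gamma n).$$

As $E\kappa=1$, the first assertion follows. For the second, use the Cauchy–Schwarz inequality and

$$(EH(e)^4)^{1/4}\le C\gamma^{-1}(|v|/r+|v|^2+m^{1/2})\le C\gamma^{-1}b\ell^{1/2}.$$

(ii) For each value of $Z$,

$$\int\kappa\,dq=1,\qquad \int\kappa\,(e-X)\,q(de)=-r\varepsilon^2\Sigma^{-1/2}Z .$$

Because $\Sigma\succeq\varepsilon^2I$, the last vector has expected length at most $r\varepsilon m^{1/2}\le1/n$. Integrating (1) gives the first assertion. Direct calculation gives

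$$\bar H=-\gamma^{-1}\varepsilon^2(Z^T\Sigma^{-1}Z-\operatorname{tr}\Sigma^{-1}).$$

So $(E\bar H^4)^{1/4}\le C\gamma^{-1}m^{1/2}$, which gives the second. ∎

Part (i) requires that the candidate not be an outlier. The next lemma is a version of the outlier removal theorem of Dunagan and Vempala (2004). For the rest of this section,

$$b=2(m+1)\log(1+4n^2)\le Cm\ell .$$

3.2 LEMMA. *Let finitely many points $e_i\in\mathbb B$ carry positive weights $q_i$ with sum 1. There is a set $G$ of indices, of weight at least $\frac12$, with the following property. If $\mu$ and $\Sigma-n^{-2}I$ are the mean and covariance of the points conditional on $G$, then $|\Sigma^{-1/2}(e_i-\mu)|^2\le b$ for all $i\in G$.*

PROOF. Put $y_i=(1,e_i)\in R^{m+1}$ and $A_G=(2n^2)^{-1}I+\sum_{i\in G}q_iy_iy_i^T$. Start with all indices. As long as some $i\in G$ has $y_i^TA_G^{-1}y_i>b$, delete the first such $i$.

A deletion multiplies $\det A_G$ by $1-q_iy_i^TA_G^{-1}y_i\le\exp(-bq_i)$. The eigenvalues of $A_G$ always lie between $(2n^2)^{-1}$ and $2+(2n^2)^{-1}$. So the deleted weight is at most $(m+1)b^{-1}\log(1+4n^2)=\frac12$.

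For a surviving $i$ and $u\in R^m$, put $\tilde u=(-\langle u,\mu\rangle,u)$. Then

$$\langle u,e_i-\mu\rangle^2=\langle\tilde u,y_i\rangle^2\le b\,\tilde u^TA_G\tilde u\le b\,u^T\Sigma u .\qquad∎$$

3.3 PROCEDURE. Suppose that at time $t$ each of $N$ candidates proposes a point $e_{t,i}\in\mathbb B$, computed from $s_1,\dots,s_t$. Let $h=1+\log N$. If $h>n$, take $X_t=0$ throughout. Otherwise put

$$\tau=\frac h{2n\ell},\qquad V=C_0\gamma^{-2}m^2\ell^3,\qquad\eta=(\tau/V)^{1/2},$$

where $C_0$ is a sufficiently large absolute constant. Start with weights $w_{1,i}=1/N$. At time $t$, let $q$ be the normalized weights and proceed as follows.

(a) Apply Lemma 3.2 repeatedly to the candidates not yet selected, with their weights renormalized, until the $q$-weight of those remaining is at most $\tau$. This produces groups $G_1,\dots,G_J$, with $q(G_j)>\tau/2$ and $J\le1+\log_2(1/\tau)\le C\ell$. Each group has its own $\mu_j$, $\Sigma_j$ and $H_j$.

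(b) Select group $j$ with probability $p_j=q(G_j)/\sum_lq(G_l)$, and let $I_j$ indicate this selection. Observe $Y_t$ at $X_t=\mu_j+r\Sigma_j^{1/2}Z$.

(c) For every $j$ and every $i\in G_j$, put

$$z_i=\eta Y_t\Big[\frac{I_j}{p_j}\big(1+H_j(e_{t,i})\big)-1\Big],\qquad \varphi_{t,i}=\Big(1+z_i+\frac{z_i^2}2\Big)\exp\frac{\tau}{2p_j}.$$

For a candidate in no group put $\varphi_{t,i}=3$. Set $w_{t+1,i}=w_{t,i}\varphi_{t,i}$.

Importance weighting with a bonus for rarely sampled candidates comes from Auer et al. (2002). The quadratic substitute for the exponential comes from Catoni (2012).

3.4 THEOREM. *Let Assumption 2.2 hold, use Procedure 3.3, and put*

$$\Lambda=\max_{i\le N}\sum_{t=1}^n\big[M_t(e_{t,i})-E_tM_t(X_t)-2\Delta(M_t,e_{t,i})\big].$$

*There is an absolute constant $C$ such that, with*

$$B_n=C\gamma^{-1}m\,\ell^2\,[n(1+\log N)]^{1/2},$$

*we have $E\Lambda\le B_n$, and $P(\Lambda>uB_n)\le\exp(-u)$ for all $u\ge1$.*

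PROOF. If $h>n$, then $\Lambda\le n$ and the result is immediate. Suppose $h\le n$. By Lemma 3.1(i) and the choice of $C_0$,

$$E_tz_i^2\le\eta^2V/p_j=\tau/p_j\le2\qquad(i\in G_j). \tag{1}$$

We first bound the total weight $W_t=\sum_iw_{t,i}$. By (1),

$$E_t\varphi_{t,i}\le1+E_tz_i+4\tau/p_j\qquad(i\in G_j).$$

Write $E_{t,j}$ for expectation given also that group $j$ is selected. Then

$$E_tz_i=\eta\big[E_{t,j}Y_t(1+H_j(e_{t,i}))-E_tM_t(X_t)\big]. \tag{2}$$

By Lemma 3.1(ii), the $q$-average of (2) over $G_j$ is at most

$$\eta\,[E_{t,j}M_t(X_t)-E_tM_t(X_t)+(\gamma n)^{-1}].$$

Since $p_j$ is proportional to $q(G_j)$, the terms in $M_t$ cancel on summing over groups. Including the ungrouped candidates, we obtain

$$E_t\sum_iq_i\varphi_{t,i}\le1+\frac\eta{\gamma n}+4J\tau+2\tau\le1+\frac{Ch}n ,$$

where we used $\eta\le\gamma$. Therefore

$$EW_{n+1}\le\exp(Ch). \tag{3}$$

Next fix $i$. Let $D_t$ be the $t$th summand in the definition of $\Lambda$, minus the term $C/(\gamma n)$ of Lemma 3.1(i). For real $z$,

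$$(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1 .$$

If $i\in G_j$, then (1), (2) and Lemma 3.1(i) give

$$E_t\varphi_{t,i}^{-1}\le\Big(1-E_tz_i+\frac\tau{2p_j}\Big)\exp\Big(-\frac\tau{2p_j}\Big)\le\exp(-E_tz_i)\le\exp(-\eta D_t).$$

If $i$ is ungrouped, the outer inequality still holds, because $D_t\le E_t|e_{t,i}-X_t|\le4$ and $\eta\le\frac14$. Consequently

$$E\Big[\exp\Big(\eta\sum_tD_t\Big)\prod_t\varphi_{t,i}^{-1}\Big]\le1. \tag{4}$$

Now $\prod_t\varphi_{t,i}\le NW_{n+1}$. By (3), (4) and the Cauchy–Schwarz inequality, $E\exp(\frac12\eta\sum_tD_t)\le\exp(Ch)$. Summing over $i$ gives

$$E\exp(\eta\Lambda/2)\le\exp(Ch).$$

Since $h/\eta=(2C_0)^{1/2}\gamma^{-1}m\ell^2(nh)^{1/2}$, the inequalities of Jensen and Markov complete the proof. ∎

3.5 REMARKS. For concave surfaces and $\gamma=1$ all defects vanish. The procedure then competes with the best of $N$ arbitrary candidates, whether or not any of them gives the maximizers.

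Under Assumption 2.3, suppose that on every sample path some candidate is within $\varepsilon$ of $\theta_t$ for all $t\le n$. By (2.4.1), the expected regret is at most

$$B_n+3n\varepsilon/\gamma. \tag{1}$$

3.6 THEOREM. *For the classes of Example 2.6:*

(i) $\mathcal R_n(T_k)\le C\gamma^{-1}m^{3/2}(kn)^{1/2}\ell^{5/2}$;

(ii) $\mathcal R_n(T^\alpha)=O(\gamma^{-1}n^{(\alpha+1)/(2\alpha+1)}\ell^2)$;

(iii) $\mathcal R_n(T_\infty)=O(\gamma^{-1}n^{3/4}\ell^{5/2})$.

*The constants in* (ii) *and* (iii) *depend only on $m$ and $\alpha$.*

PROOF. In each case we apply (3.5.1).

(i) The unit ball of $R^{mk}$ has an $n^{-1}$-net with at most $(3n)^{mk}$ points.

(ii) In the supremum norm, $T^\alpha$ has an $\varepsilon$-net with $\log N=O(\varepsilon^{-1/\alpha})$ (Kolmogorov and Tikhomirov (1959)). Take $\varepsilon=n^{-\alpha/(2\alpha+1)}$.

(iii) We index candidates by lists of corrections, as in Ben-David, Pál and Shalev-Shwartz (2009). Let $\delta=n^{-1/4}$. A candidate is a list of at most $\delta^{-2}$ triples $(t,i,\pm)$, with $t\le n$, $i\le m$, and repetitions allowed. It starts with $\hat\beta=0$. At time $t$ it adds $\pm\delta s_t$ to $\hat\beta^{(i)}$ for each listed triple $(t,i,\pm)$. It then proposes the projection of $f_{\hat\beta}(s_t)$ on $\mathbb B$.

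Whenever $|\langle\beta^{(i)}-\hat\beta^{(i)},s_t\rangle|>\delta$, a correction of the proper sign lowers $\|\beta-\hat\beta\|^2$ by at least $\delta^2$. Hence some list stays within $m^{1/2}\delta$ of $\theta_t$ for all $t\le n$. Finally, $\log N\le n^{1/2}\log(2mn+1)$. ∎

The next theorem gives the property anticipated by Ruppert, for bounded covariates. Its condition (1) is the counterpart of his sign condition together with condition (9) of his Theorem 3.3.

3.7 THEOREM. *Let $\theta_t=f_\beta(s_t)$ for an arbitrary $\beta\in\mathcal H^m$. For some constant $A$, suppose that $\|s_t\|\le A$ and that Assumption 2.2 holds for $M_t/A$ and $Y_t/A$. Suppose that for each $\rho>0$ there is $\omega(\rho)>0$ such that, for all $t$,*

$$\langle\nabla M_t(x),\theta_t-x\rangle\ge\omega(\rho)|x-\theta_t|\quad\text{when }|x-\theta_t|\ge\rho. \tag{1}$$

*There is a procedure, not depending on $\beta$, $A$ or $\omega$, for which $n^{-1}\sum_{t\le n}|X_t-\theta_t|\to0$ almost surely.*

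PROOF. Integrating (1) along almost every ray and using continuity gives

$$M_t(\theta_t)-M_t(x)\ge\omega(\rho)(|x-\theta_t|-\rho)^+. \tag{2}$$

Divide time into blocks of lengths $2^j$, $j\ge2$. In block $j$, work with the rescaled variables $x/j$, $Y/j^2$ and $s/j^{1/2}$, and use the procedure of Theorem 3.6(iii) with $\gamma=1/j$. For large $j$, the rescaled problem satisfies Assumption 2.2, and its maximizer is given by a member of $T_\infty$.

Fix $\rho$. Once $1/j\le\omega(\rho)/A$, condition (1) shows that the rescaled defect at the maximizer is at most $A\rho/j^2$. Apply (2.4.1), Theorem 3.4 with $u=j$, and the Borel–Cantelli lemma. Almost surely, in the original units,

$$\sum_{t\in\text{block }j}E_t[M_t(\theta_t)-M_t(X_t)]\le2A\rho\,2^j+O(j^72^{3j/4}).$$

The summands are nonnegative and $\rho$ is arbitrary, so their Cesàro means tend to 0. By (2), so do those of $E_t|X_t-\theta_t|$. Since $E_t|X_t-\theta_t|^2=O(\log^2(t+1))$, the strong law for martingale differences gives the result. ∎

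**4. A recursion for finite dimensional $\mathcal H$.**

4.1 FOREWORD. For $T_k$, Procedure 3.3 carries a number of weights exponential in $d=mk$. But $H$ is quadratic, so exponential reweighting preserves normal distributions, and it suffices to store a mean and a covariance matrix. The resulting recursion resembles those of Lattimore and György (2023) and Wierstra et al. (2014). Its bound is larger by a factor $k^{1/2}$ and holds in probability.

Write $\theta_t=U_t\beta$, where $\beta\in R^d$, $|\beta|\le1$, and $U_t$ is a known $m\times d$ matrix of operator norm at most 1.

4.2 PROCEDURE. Let $n\ge d$ and $0<\delta<1$. Put

$$\varepsilon=\frac1{nd^{1/2}},\quad K=\frac{d\ell}\delta,\quad b=6K,\quad r=(4b\ell)^{-1/2},\quad\eta=\gamma\Big(\frac\delta{mn\ell}\Big)^{1/2}.$$

Start with $\beta_1=0$ and $P_1=I$. At time $t$ let $\mu=U_t\beta_t$ and $\Sigma=U_tP_tU_t^T+\varepsilon^2I$, and observe $Y_t$ at $X_t=\mu+r\Sigma^{1/2}Z$. With $A=\Sigma^{-1/2}U_tP_t^{1/2}$, compute

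$$a=\eta Y_t\big[r+\gamma^{-1}\{r^{-1}+r-r(|Z|^2-m)\}\big]A^TZ,\qquad W=\eta\gamma^{-1}Y_tA^T(ZZ^T-I)A .$$

If $\|W\|_F>\frac14$, leave $\beta_t$ and $P_t$ unchanged. Otherwise put

$$P'=P_t^{1/2}(I-2W)^{-1}P_t^{1/2},\qquad\beta'=\beta_t+P_t^{1/2}(I-2W)^{-1}a .$$

Let $\beta_{t+1}$ be the point of the unit ball nearest to $\beta'$ in the norm $|P'^{-1/2}\cdot|$. Obtain $P_{t+1}$ by truncating the eigenvalues of $P'$ to $[\varepsilon^2,5]$.

4.3 THEOREM. *Let Assumptions 2.2 and 2.3 hold with $T=T_k$, and let $n\ge mk$. With probability at least $1-C\delta$, Procedure 4.2 satisfies*

$$\sum_{t=1}^n[M_t(\theta_t)-M_t(X_t)]\le\delta^{-3/2}\gamma^{-1}k\,m^{3/2}n^{1/2}\ell^{3/2}.$$

PROOF. Let $Q=N(\beta,\varepsilon^2I)$ and $q_t=N(\beta_t,P_t)$. Let $K_t=\int\log(dQ/dq_t)\,dQ$. In coordinates where $P_t$ is diagonal with entries $\lambda_j$,

$$K_t=\frac12\sum_j\Big[\frac{\varepsilon^2+(\beta-\beta_t)_j^2}{\lambda_j}+\log\frac{\lambda_j}{\varepsilon^2}-1\Big]. \tag{1}$$

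Thus $K_1\le2d\ell$ and $|P_t^{-1/2}(\beta-\beta_t)|^2\le2K_t$.

Projecting the mean does not increase (1). After the projection, each numerator $x=\varepsilon^2+(\beta-\beta_{t+1})_j^2$ lies in $[\varepsilon^2,5]$. The function $x/\lambda+\log\lambda$ decreases for $\lambda<x$ and increases for $\lambda>x$. So truncating the eigenvalues does not increase (1) either.

Put $\Psi(y)=\eta Y_tH(U_ty)$. In terms of $\xi=P_t^{-1/2}(y-\beta_t)$, this is a constant plus $\langle a,\xi\rangle+\xi^TW\xi$. Hence $N(\beta',P')$ is proportional to $\exp(\Psi)\,q_t$. When $\|W\|_F\le\frac14$,

$$\log\int\exp(\Psi)\,dq_t-\int\Psi\,dq_t=-\tfrac12\log\det(I-2W)-\operatorname{tr}W+\tfrac12a^T(I-2W)^{-1}a\le2\|W\|_F^2+|a|^2 .$$

Let $D=\int\Psi\,dQ-\int\Psi\,dq_t$. Whether or not the update is made,

$$K_{t+1}-K_t\le-D+4|D|\,\|W\|_F+2\|W\|_F^2+|a|^2. \tag{2}$$

Suppose $K_t\le K$. Since $\Psi$ is quadratic, $\int\Psi\,dQ$ is the average of $\Psi(\beta+\varepsilon\sigma)$ over $\sigma\in\{-1,1\}^d$. Each point $e=U_t(\beta+\varepsilon\sigma)$ is within $1/n$ of $\theta_t$. Because $AA^T\preceq I$ and $P_t\succeq\varepsilon^2I$, it also satisfies

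$$|\Sigma^{-1/2}(e-\mu)|^2\le((2K)^{1/2}+d^{1/2})^2\le b.$$

Write $\rho_t=M_t(\theta_t)-M_t(X_t)\ge0$. Both parts of Lemma 3.1, with (2.4.1), give

$$E_tD\ge\eta E_t\rho_t-\frac{C\eta}{\gamma n},\qquad E_tD^2\le C\eta^2\gamma^{-2}b^2\ell .$$

Directly from the definitions,

$$E_t|a|^2\le C\eta^2\gamma^{-2}mb\ell,\qquad E_t\|W\|_F^2\le C\eta^2\gamma^{-2}m^2 .$$

Now $\eta^2\gamma^{-2}mb\ell=6d\ell/n$. So (2) and the Cauchy–Schwarz inequality yield

$$E_tK_{t+1}\le K_t-\eta E_t\rho_t+Cd\ell/n\qquad\text{on }\{K_t\le K\}.$$

Let $\nu$ be the first $t\le n$ with $K_t>K$, or $n+1$ if there is none. Summing,

$$EK_\nu+\eta E\sum_{t<\nu}\rho_t\le Cd\ell .$$

By Markov's inequality, each of the events $\{\nu\le n\}$ and $\{\sum_{t<\nu}\rho_t>d\ell/(\eta\delta)\}$ has probability at most $C\delta$. The number $d\ell/(\eta\delta)$ is the asserted bound. ∎

**5. Lower bounds.** We construct a loss function whose minimizer lies along a narrow valley. At points nearly orthogonal to the valley, its values reveal very little about the valley's direction. A related geometry was used by Bakhtiari, Lattimore and Szepesvári (2025) to bound the information ratio for convex functions from below.

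5.1 LEMMA. *Let $0<r\le\frac1{24}$ and $\frac14\le|w|\le1$, and let $\pi$ be the projection on $r\mathbb B$. There is a $(C/r)$-Lipschitz function $g_w\ge0$ on $R^m$ such that $g_w(w)=0$,*

$$\langle\nabla g_w(x),x-w\rangle\ge\gamma g_w(x), \tag{1}$$

*and, whenever $\langle x,w\rangle\le r|x|/2$,*

$$g_w(x)=\gamma(|x|/r-1)^+-\gamma\langle\pi(x),w\rangle+\gamma r|w|+\tfrac1{32}\ \ge\ \tfrac1{32}. \tag{2}$$

PROOF. Let $N$ be the Minkowski functional of the convex hull of $r\mathbb B\cup\{2w\}$. Let $D(x)=r|x|/2-\langle x,w\rangle$, so that $D(w)\le-\frac1{20}$. Define

$$g_1=(N-1)^+,\qquad g_2=r|w|-\langle\pi(\cdot),w\rangle,\qquad g_3=\min\{1,(1-D/D(w))^+\},$$

and $g_w=\gamma(g_1+g_2)+g_3/32$. Each $g_i$ is nonnegative, vanishes at $w$, and is $(C/r)$-Lipschitz.

Write $\hat x=x/|x|$. If $\langle\hat x,w\rangle\le r/2$, then $\langle\hat x,\cdot\rangle\le r$ on the convex hull, so $N(x)=|x|/r$. Also $g_3(x)=1$. This proves (2).

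Write $Lg=\langle\nabla g(x),x-w\rangle$. Since $N$ is convex and $N(w)\le\frac12$, we have $Lg_1\ge g_1+\frac12$ where $N>1$. Since $D$ is convex, $Lg_3\ge g_3$ where $D<0$. Elsewhere these two derivatives vanish. Direct calculation gives

$$Lg_2\ge|w|(|w|-r)\quad(|x|<r),\qquad Lg_2=g_2\,\frac{|w|+\langle\hat x,w\rangle}{|x|}\quad(|x|>r).$$

In particular every $Lg_i$ is nonnegative. There are three cases.

If $N(x)>1$, then $Lg_w\ge\gamma(g_1+\frac12)\ge\gamma g_w$.

If $|x|<r$, then $Lg_w\ge\gamma|w|(|w|-r)\ge\gamma(2r|w|+\frac1{32})\ge\gamma g_w$.

If $N(x)\le1$ and $|x|>r$, then $x$ lies in the convex hull, so $|x|\le\max\{r,2\langle\hat x,w\rangle\}$. Hence $r<|x|\le2\langle\hat x,w\rangle$. It follows that $D(x)<0$ and $Lg_2\ge g_2$. Therefore $Lg_w\ge g_w$. ∎

5.2 LEMMA. *Let $0<\varepsilon\le1$ and $n\ge Cm^4\gamma^{-6}\varepsilon^{-2}$. For every randomized procedure there are a point $\theta\in\varepsilon\mathbb B$ and surfaces $M_t$, all $\gamma$-quasar-concave about $\theta$, with the following properties. Assumption 2.2 holds with independent $N(0,\frac14)$ errors, and with probability at least $\frac14$ the regret is at least*

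$$c\gamma^{-1}n^{1/2}\max\{1,(m/\ell)^{3/2}\}.$$

PROOF. We construct $(\varepsilon/2)$-Lipschitz surfaces with $|M_t(0)|\le\frac12$ and $|\theta|\le1$ that satisfy the quasar inequality on all of $R^m$. Replacing $M_t(x)$ by $M_t(x/\varepsilon)$ then gives the lemma.

*First bound.* Let $\theta=(\vartheta,0,\dots,0)$, with $\vartheta$ uniform on $[-1,1]$. Let $\delta=c_0\gamma^{-1}n^{-1/2}$, where $c_0$ is a small constant. With $u=|x^{(1)}-\vartheta|$, put

$$M_t(x)=-\delta\min\{u^\gamma,\gamma^{-2}u\}.$$

This surface is $\gamma$-quasar-concave and $\delta\gamma^{-2}$-Lipschitz, so it meets our requirements.

Compare it with a reference model whose mean is $-\delta(1+|x^{(1)}|)^\gamma$. We have

$$0\le(1+|x^{(1)}|)^\gamma-u^\gamma\le\gamma(2+\log^+(1/u)).$$

The second term of the minimum is the smaller only if $u<\gamma^2$, and it then changes the minimum by at most 1. So for every $x$ the squared difference of the two means, averaged over $\vartheta$, is at most $C\delta^2\gamma^2$.

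Under the reference model the $X_t$ are independent of $\vartheta$. The Kullback–Leibler divergence of the reference joint law from the true one is therefore at most $Cn\delta^2\gamma^2$. By Pinsker's inequality, the two laws are within $\frac14$ in total variation if $c_0$ is small.

Under the reference law, $P(|X_t^{(1)}-\vartheta|<\frac14)\le\frac14$ for each $t$. So with probability at least $\frac12$, at least half the runs have $|X_t^{(1)}-\vartheta|\ge\frac14$. Under the true law the regret is therefore at least $n\delta/8$ with probability at least $\frac14$. The same holds for some fixed $\vartheta$. This proves the lemma when $m<2304\ell$.

*Second bound.* Let $m\ge2304\ell$, and put

$$r=2(\ell/m)^{1/2}\le\tfrac1{24},\qquad\delta=\frac m{16\gamma rn^{1/2}}.$$

Let $\theta$ have distribution $N(0,I/(4m))$. Define a reference model recursively by

$$Y_t=-\delta\gamma(|X_t-p_t|/r-1)^++\delta\gamma\langle\pi(X_t-p_t),\theta-p_t\rangle+\text{error}, \tag{1}$$

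where $p_t$ is the posterior mean of $\theta$ in this model, given the first $t-1$ runs.

Model (1) is linear in $\theta$. So the posterior is normal, with covariance $\Gamma_t\preceq I/(4m)$, and $p_t$ is a fixed function of the earlier $X$'s and $Y$'s. Also $p_t$ is a martingale with $p_1=0$. With $u_t=\delta\gamma\pi(X_t-p_t)$, the normal updating formula gives

$$E|p_{t+1}-p_t|^2\le4E|\Gamma_tu_t|^2\le\frac{\delta^2\gamma^2r^2}{4m^2}=\frac1{1024n}.$$

By the maximal inequality, $P(\max_{t\le n}|p_t|>\frac18)\le\frac1{16}$. By Chebyshev's inequality, $\frac38\le|\theta|\le\frac58$ with probability at least $0.99$.

Put $w_t=\theta-p_t$. Given the earlier runs and $X_t$, this vector is $N(0,\Gamma_t)$. Hence

$$P\big(\langle X_t-p_t,w_t\rangle>r|X_t-p_t|/2\big)\le\exp(-mr^2/2)=n^{-2}.$$

Let $F$ be the event that $|\theta|\le1$ and that, for all $t\le n$,

$$\tfrac14\le|w_t|\le1,\qquad\langle X_t-p_t,w_t\rangle\le r|X_t-p_t|/2 .$$

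The preceding bounds show that $F$ has reference probability at least $\frac12$.

Now define the true surfaces, using the same functions $p_t$ of the past. If $|\theta|\le1$ and $\frac14\le|w_t|\le1$, let

$$M_t(x)=-\delta\big[g_{w_t}(x-p_t)-\gamma r|w_t|-\tfrac1{32}\big].$$

Otherwise let $M_t=0$. By Lemma 5.1, each $M_t$ is $\gamma$-quasar-concave about $\theta$. Its Lipschitz constant and $|M_t(0)|$ are at most

$$C\delta/r\le Cm^2\gamma^{-1}n^{-1/2}\le\varepsilon/2 .$$

On $F$, formula (5.1.2) shows that $M_t(X_t)$ equals the mean in (1) for every $t$. The two joint densities thus agree on $F$, so $F$ has true probability at least $\frac12$. On $F$ every run loses at least $\delta/32$, and the regret is at least

$$n\delta/32=c\gamma^{-1}m^{3/2}(n/\ell)^{1/2}.$$

Finally, some fixed $\theta\in\mathbb B$ gives $F$ conditional probability at least $\frac12$. ∎

5.3 THEOREM. (i) *If $n\ge Ck^2m^4\gamma^{-6}$, then*

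$$\mathcal R_n(T_k)\ge c\gamma^{-1}m^{3/2}(kn)^{1/2}\ell^{-3/2}.$$

(ii) *For fixed $m$, $\gamma$ and $\alpha$, there is $c'>0$ such that, for all large $n$,*

$$\mathcal R_n(T^\alpha)\ge c'n^{(\alpha+1)/(2\alpha+1)},\qquad\mathcal R_n(T_\infty)\ge c'n^{3/4}.$$

PROOF. Suppose $S$ has $K$ points at which members of $T$ take arbitrarily prescribed values in $\varepsilon\mathbb B$. Present each point for a block of $n'=\lfloor n/K\rfloor$ runs, and let $M_t=0$ on any remaining runs. Once the earlier blocks are specified, the procedure acts on the next block as a randomized procedure. If $n'\ge Cm^4\gamma^{-6}\varepsilon^{-2}$, we may apply Lemma 5.2 to the blocks in succession. Regret is nonnegative, so

$$\mathcal R_n(T)\ge c\gamma^{-1}(Kn)^{1/2}\max\{1,(m/\ell)^{3/2}\}.$$

For $T_k$, use $K=k$ orthonormal covariates and $\varepsilon=K^{-1/2}$. For $T_\infty$, do the same with $K$ a sufficiently small multiple of $n^{1/2}$.

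For $T^\alpha$, use the points $j/K$ and $\varepsilon=K^{-\alpha}/2$. Linear interpolation of any values in $\varepsilon\mathbb B$ gives a member of $T^\alpha$. Take $K$ to be a sufficiently small multiple of $n^{1/(2\alpha+1)}$. ∎

5.4 REMARKS. The factor $m^{3/2}$ in the lower bound uses surfaces that respond to earlier observations. We have not shown that it is necessary for a single fixed surface. We also do not know the exact powers of $\log n$, whether the same rates are attainable without knowledge of $\gamma$, or whether a recursion of polynomial cost can attain the factor $k^{1/2}$ of Theorem 3.6(i).
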